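# Topologically Exact Subcovers for Mapper in Any Lens Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mapper algorithm summarizes a dataset by the nerve of a clustered cover, usually obtained from a grid of overlapping cubes. With a lens of dimension $k$, one point can lie in $2^k$ cubes, so a scalable implementation must discard most of them. The Nerve Theorem justifies neither the full cover nor its subcovers, and the known guarantees for $k>1$ are approximate. We prove exact ones. For a noisy sample of a $d$-dimensional manifold and a lens that immerses it, a generic condition when $k\ge 2d$, the standard Mapper complex at fine resolution is homotopy equivalent to the manifold. This holds for every positive overlap, under a sampling condition that does not involve $k$ and whose dependence on $d$ is optimal. We then construct a subcover whose Mapper complex is a deformation retract of the standard one. Its cardinality exceeds that of the smallest subcover by a factor independent of $k$, of the resolution and of the number of points. In contrast, greedy subcovers can change the topology, and bounded doubling dimension alone does not allow even one cube to be removed.

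## 1 Introduction

Mapper (Singh et al., 2007) is among the most used methods of Topological Data Analysis. It maps a dataset to $\mathbb R^k$ by a *lens*, covers the image, clusters the data over each set of the cover, and returns the nerve of the clusters. The usual choice is the *standard cubical cover*, a grid of evenly overlapping cubes, whose cardinality can be exponential in $k$. Anonymous (n.d.) showed that it has a subcover whose cardinality is controlled by the doubling dimension of the data, and proposed a greedy algorithm, *proximity-net*, for selecting a subcover. The evidence that the selection keeps the shape of the data is experimental. Two questions remain:

1. Does the standard cubical cover give the right topology when the lens is high-dimensional? The Nerve Theorem does not say so. At any resolution a cube may cut an annulus out of a surface, and an intersection of cubes may be too thin to contain a sample point.
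2. Can the dependence of the cardinality on $k$ be removed without changing that topology?

For $k=1$, the topology of Mapper is well understood (Carrière and Oudot, 2018; Carrière et al., 2018). For $k>1$, Munch and Wang (2016) proved convergence to the Reeb space in an interleaving distance, and Dey et al. (2017) obtained Gromov–Hausdorff bounds and results on first homology. Both works concern continuous spaces. Carrière and Michel (2022) proved Gromov–Hausdorff bounds for finite samples, using a modified Mapper. Small covers built from nets also have approximate guarantees (Dey et al., 2016). None of these results determines the homotopy type of the output, which can be changed arbitrarily by a poor clustering (Vejdemo-Johansson, 2025). Exact reconstruction is known for balls or cubes centered at the sample points (Niyogi et al., 2008; Attali and Lieutier, 2010) and for Vietoris–Rips complexes (Latschev, 2001; Attali et al., 2013; Majhi, 2023). Those theorems do not cover a fixed grid, which can separate two close points while joining two distant ones.

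In this work we answer both questions positively for samples of a $d$-dimensional manifold, single linkage clustering, and lenses that are immersions. By Whitney's theorem, this is the generic case once $k\ge2d$. Theorem 1 shows that the unmodified Mapper complex has the homotopy type of the manifold. The sampling error it tolerates is of order $\delta/d$, where $\delta$ is the length of the overlaps, and this order is optimal. Theorem 2 gives a subcover that is smallest possible up to a factor independent of $k$, and whose Mapper complex is a deformation retract of the standard one. That factor is very large as a function of $d$, and we make no claim about practical performance. To our knowledge, these are the first such guarantees for cubical covers with $k>1$.

We borrow two devices from the study of Vietoris–Rips complexes: assigning centers to simplices, as in Majhi (2023), and projecting barycenters onto the manifold, as in Adams and Mirth (2019). The new step uses the product structure of the cover. If the centroid of a set is near a face of a cube containing it, then the whole set is near that face, so the cube can be shifted in that coordinate alone. Our subcover is designed to contain enough of these shifts.

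## 2 Preliminaries

The dataset is a finite set $X\subseteq\mathbb R^D$, the lens is $f=(f_1,\dots,f_k)\colon\mathbb R^D\to\mathbb R^k$, and $Y=f(X)$. As usual, the coordinates are rescaled so that $Y\subseteq[0,1]^k$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^D$, $\|\cdot\|$ for the $L_\infty$-norm, and $B(z,\beta)$ for an open $L_\infty$-ball in $\mathbb R^k$.

An *$R$-net* of a finite metric space is a subset whose points are at mutual distance at least $R$, such that every point of the space is at distance less than $R$ from it. A greedy procedure finds one.

### 2.1 Standard Cubical Cover

We follow the conventions of Anonymous (n.d.).

**Definition 1.** *Let $n\ge1$ be an integer and $p\in(0,1)$. Put $s=1/n$, $w=s/(1-p)$ and $\delta=pw$, so that $w=s+\delta$. For $j\in\mathbb Z$ let*
$$I_j=\big(js-\delta/2,\ (j+1)s+\delta/2\big).$$
*A cube is a product $\prod_{i=1}^k I_{j_i}$ with $0\le j_i\le n-1$. The standard cubical cover $\mathcal{CC}$ consists of the cubes that meet $Y$. A subcover is a subfamily that covers $Y$, and $\mathrm{opt}$ denotes the least cardinality of a subcover.*

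The *home index* of $t\in[0,1]$ is $\iota(t)=\min\{\lfloor nt\rfloor,n-1\}$. The interval $I_{\iota(t)}$ contains $(t-\delta/2,t+\delta/2)$. The *home cube* of $y\in Y$ is $\prod_i I_{\iota(y_i)}$. Proximity-net repeatedly picks an uncovered point and selects its home cube.

### 2.2 Mapper Complex

**Definition 2.** *Fix a clustering scale $h>0$. The clusters of a cube $Q$ are the connected components of the graph on $X\cap f^{-1}(Q)$ that joins points at distance at most $h$. The Mapper complex $\mathcal N(\mathcal F)$ of a subcover $\mathcal F$ is the nerve of the family of all clusters of its cubes. The Dowker complex $\mathcal V(\mathcal F)$ has vertex set $X$, and its simplices are the nonempty subsets of these clusters.*

The Mapper graph is the 1-skeleton of $\mathcal N(\mathcal F)$. We identify complexes with their geometric realizations. The next statement is a special case of the functorial Dowker theorem (Chowdhury and Mémoli, 2018, Theorem 3).

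**Proposition 1.** *For subcovers $\mathcal F\subseteq\mathcal F'$ there are homotopy equivalences $\mathcal N(\mathcal F)\to\mathcal V(\mathcal F)$ and $\mathcal N(\mathcal F')\to\mathcal V(\mathcal F')$ that commute with the inclusions up to homotopy.*

### 2.3 Samples and Lenses

A compact set $M\subseteq \mathbb R^D$ has *reach* at least $\tau$ if every point $c$ at distance less than $\tau$ from $M$ has a unique nearest point $\pi(c)\in M$. The following assumptions hold until the end of Section 3.2.

- $M$ is a compact subset of a smooth $d$-dimensional submanifold of $\mathbb R^D$, and has reach at least $\tau>0$. Examples are compact smooth submanifolds, with or without boundary, and convex polytopes.
- Every point of $X$ is at distance less than $\varepsilon$ from $M$, and every point of $M$ is at distance less than $\varepsilon$ from $X$.
- Each $f_i$ is 1-Lipschitz and has a $\kappa$-Lipschitz gradient.

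The Lipschitz constant 1 only fixes the unit of length in $\mathbb R^D$. We collect the errors at scale $\rho$ in the quantity
$$\eta(\rho)=\varepsilon+(\kappa+1/\tau)\rho^2 .$$

We use three facts from Federer (1959, Theorems 4.8 and 4.18). The map $\pi$ is continuous. For $x,y\in M$, the distance from $x$ to the affine tangent plane at $y$ is at most $|x-y|^2/(2\tau)$. Finally, if $y=\pi(c)$ and $x\in M$, then
$$\langle c-y,x-y\rangle\le |c-y|\,|x-y|^2/(2\tau). \tag{1}$$

For a probability vector $\mu$ on $X$, put $c(\mu)=\sum_x\mu_xx$ and $z(\mu)=\sum_x\mu_xf(x)$. The unit mass at $x$ is denoted by $\mathbf 1_x$. For $y\in M$, the set $W(y)=\{x\in X:|x-y|<\varepsilon\}$ is nonempty. Part (b) of the next lemma is a convexity defect estimate of the kind used by Attali et al. (2013).

**Lemma 1.** *Let $\emptyset\ne E\subseteq X$ have diameter at most $\rho$, and suppose that $\eta=\eta(\rho)\le\rho/8$.*

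*(a) There are a map $P\colon E\to\mathbb R^d$ and affine functions $\ell_1,\dots,\ell_k$ on $\mathbb R^d$ such that $|f_i(x)-\ell_i(Px)|\le\eta$ for all $i$ and all $x\in E$.*

*(b) If $\mu$ is supported on $E$, then $c(\mu)$ is within $\eta<\tau$ of $M$, and every $x\in W(\pi c(\mu))$ satisfies $|x-c(\mu)|<2\eta$ and $\|f(x)-z(\mu)\|<2\eta$.*

*Proof.* The hypothesis gives $\varepsilon\le\rho/8$ and $\rho\le\tau/8$. Thus $\pi(E)$ has diameter at most $5\rho/4<\sqrt2\rho$.

(a) Fix $x_0\in E$. Let $P$ be the orthogonal projection onto the affine tangent plane at $\pi(x_0)$, which we identify with $\mathbb R^d$. Then $|x-Px|\le\varepsilon+\rho^2/\tau$ on $E$. The first-order Taylor polynomial of $f_i$ at $x_0$ is 1-Lipschitz and is within $\kappa\rho^2/2$ of $f_i$ on $E$. Take $\ell_i$ to be its restriction to the plane.

(b) Let $\bar c=\sum_x\mu_x\pi(x)$, and let $H$ be its distance from $M$. Put
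$$U=\sum_x\mu_x|\pi(x)-\bar c|^2=\tfrac12\sum_{x,x'}\mu_x\mu_{x'}|\pi(x)-\pi(x')|^2\le\rho^2 .$$
We have $H^2\le U$, so $\pi(\bar c)$ is defined. Averaging (1) for $\bar c$ over the points $\pi(x)$ gives
$$H^2\le H(H^2+U)/(2\tau)\le HU/\tau.$$
Hence $H\le\rho^2/\tau$, and $c(\mu)$ is within $\varepsilon+\rho^2/\tau$ of $M$. Every $x\in W(\pi c(\mu))$ therefore satisfies $|x-c(\mu)|<2\varepsilon+\rho^2/\tau$. Taylor's formula at $c(\mu)$ gives $\|f(c(\mu))-z(\mu)\|\le\kappa\rho^2/2$, and the last inequality follows. □

The next notion is that of a regular mapping (David and Semmes, 2000), with its two constants kept separate.

**Definition 3.** *Let $S\ge1$ be an integer and $A\ge1$. The lens is $(S,A)$-regular if, for all $z\in\mathbb R^k$ and $t>0$, the set $\{y\in M:\|f(y)-z\|\le t\}$ is covered by $S$ closed Euclidean balls of radius $At$.*

**Remark 1.** An immersion of a compact manifold is bi-Lipschitz on each set of a finite cover, so it is regular. For an embedding we can take $S=1$. A generic smooth lens is an immersion when $k\ge2d$, and an embedding when $k>2d$ (Whitney, 1936). Appending coordinates to a lens preserves $(S,A)$-regularity.

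**Lemma 2.** *Let $f$ be $(S,A)$-regular. For $t\ge\varepsilon$, the set $\{x\in X:\|f(x)-z\|\le t\}$ is a union of $S$ sets of diameter at most $6At$. If $\varepsilon\le w/2$ and $h\le3Aw$, then every cluster has diameter at most $6SAw$.*

*Proof.* Each such $x$ is within $\varepsilon$ of some $y\in M$ with $\|f(y)-z\|\le2t$. It therefore lies in one of $S$ balls of radius $2At+\varepsilon\le3At$. Taking $t=w/2$, the data over a cube form $S$ sets of diameter at most $3Aw$. Two points of a cluster are joined by a chain of distinct such sets, with consecutive sets at distance at most $h$. So the two points are at distance at most $S(3Aw+h)$. □

## 3 Topology of Cubical Covers in Higher Dimensions

We start with the property of centroids on which both theorems rest. A *chain* is a sequence $\sigma_0\subseteq\dots\subseteq\sigma_m$ of nonempty sets.

**Lemma 3.** *Suppose that $\eta=\eta(\rho)\le\rho/8$. To each nonempty $\sigma\subseteq X$ of diameter at most $\rho$ we can assign a probability vector $\mu_\sigma$ on $\sigma$ with the following property. Let $\sigma_0\subseteq\dots\subseteq\sigma_m$ be a chain of such sets with $f_i(\sigma_m)\subseteq(a,b)$, and let $z$ be a convex combination of the points $z(\mu_{\sigma_j})$. Then every $x\in\sigma_0$ satisfies*
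$$f_i(x)-a\le(d+1)(z_i-a+2\eta),\qquad b-f_i(x)\le(d+1)(b-z_i+2\eta).$$

*Proof.* Apply Lemma 1(a) to $\sigma$. Let $g$ be the centroid of the convex hull of $P(\sigma)$, taken in its affine hull, and choose $\mu_\sigma$ with $\sum_x(\mu_\sigma)_xPx=g$. The inequalities are affine in $z$, and $x$ belongs to every $\sigma_j$. It is therefore enough to prove them for $z=z(\mu_\sigma)$, $x\in\sigma$ and $f_i(\sigma)\subseteq(a,b)$.

By the classical centroid inequality (Bonnesen and Fenchel, 1934), a nonnegative affine function on a convex body of dimension at most $d$ is at most $d+1$ times its value at the centroid. The function $\ell_i-a+\eta$ is nonnegative on the convex hull of $P(\sigma)$, so
$$f_i(x)-a\le\ell_i(Px)-a+\eta\le(d+1)(\ell_i(g)-a+\eta)\le(d+1)(z_i-a+2\eta).$$
The second inequality is symmetric. □

For $y\in M$, let $\Psi(y)$ be the probability vector on $X$ proportional to $\max\{0,\varepsilon-|x-y|\}$. It depends continuously on $y$ and has support $W(y)$. The following criterion takes the place of the Nerve Theorem.

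**Proposition 2.** *Let $\mathcal F$ be a subcover, let $0<\beta\le\rho$ and $h\le\rho$, and suppose that $\eta(\rho)\le\beta h/(8\rho)$. Assign a probability vector $\nu_\sigma$ on $X$ to each simplex $\sigma$ of $\mathcal V(\mathcal F)$. Assume that:*

*(i) for every $x\in X$, some cube of $\mathcal F$ contains $B(f(x),\beta)$;*

*(ii) for every chain of simplices $\sigma_0\subseteq\dots\subseteq\sigma_m$, the union of $\sigma_m$ and the supports of the $\nu_{\sigma_j}$ has diameter at most $\rho$;*

*(iii) for every such chain and every convex combination $z$ of the points $z(\nu_{\sigma_j})$, some cube of $\mathcal F$ contains $f(\sigma_0)\cup B(z,\beta)$.*

*Then $\Psi$ is a homotopy equivalence from $M$ to $\mathcal V(\mathcal F)$.*

*Proof.* Put $\eta=\eta(\rho)$, so that $\varepsilon\le\eta\le\min\{\beta,h\}/8$ and $\rho\le\tau/8$. The set $W(y)$ has diameter less than $2\varepsilon$, so by (i) it lies in one cluster. Hence $\Psi$ maps into $\mathcal V(\mathcal F)$.

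We first define an inverse. For $u\in\mathcal V(\mathcal F)$, let $\hat u_x$ be its barycentric coordinates divided by their maximum, and put $\Sigma_t(u)=\{x:\hat u_x>t\}$. For $0\le t\le1/2$ these sets form a chain of simplices, from the smallest $\Sigma_{1/2}(u)$ to the support of $u$. Define
$$\nu(u)=2\int_0^{1/2}\nu_{\Sigma_t(u)}\,dt,\qquad \Phi(u)=\pi c(\nu(u)).$$
By (ii) and Lemma 1(b), $\Phi(u)$ is defined. The sets $\Sigma_t(u)$ and $\Sigma_t(u')$ agree for all $t$ outside a set of measure at most $\sum_x|\hat u_x-\hat u'_x|$. Thus $\nu$ and $\Phi$ are continuous.

For $y\in M$, condition (ii) and Lemma 1(b) give $|\Phi\Psi(y)-y|\le\eta+\rho+\varepsilon<\tau$. Applying $\pi$ to the segment between these two points gives $\Phi\Psi\simeq\mathrm{id}_M$.

For the other composition, we claim that
$$\Sigma_{1/2}(u)\cup W(\Phi(u))\ \text{ is a simplex of }\mathcal V(\mathcal F). \tag{2}$$
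By (iii), some $Q\in\mathcal F$ contains $f(\Sigma_{1/2}(u))$ and $B(z(\nu(u)),\beta)$. Take any $x\in\Sigma_{1/2}(u)$ and $x'\in W(\Phi(u))$. Let $N=\lceil2\rho/h\rceil\le3\rho/h$, and put
$$\mu_j=(1-j/N)\mathbf 1_x+(j/N)\nu(u),\qquad 0\le j\le N.$$
Set $x_0=x$ and $x_N=x'$, and choose $x_j\in W(\pi c(\mu_j))$ for $0<j<N$.

For $j\ge1$, convexity gives $B(z(\mu_j),\beta/N)\subseteq Q$. Since $2\eta\le\beta/N$, Lemma 1(b) shows that $f(x_j)\in Q$. It also shows that $|x_j-x_{j-1}|\le\rho/N+4\eta\le h$. So $x$ and $x'$ belong to the same cluster of $Q$, which proves (2).

Let $u^+$ be the probability vector proportional to $\max\{0,\hat u_x-1/2\}$. It is continuous in $u$ and has support $\Sigma_{1/2}(u)$. The segment from $u$ to $u^+$ lies in $\mathcal V(\mathcal F)$. By (2), so does the segment from $u^+$ to $\Psi\Phi(u)$. Hence $\Psi\Phi\simeq\mathrm{id}$. □

We can now answer the first question.

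**Theorem 1.** *Let $r\ge\max\{w,h\}$ be an upper bound for the diameters of the clusters of $\mathcal{CC}$. If*
$$\varepsilon+(\kappa+1/\tau)\,r^2\ \le\ \frac{\delta}{32(d+1)}\cdot\frac hr ,$$
*then $\Psi\colon M\to\mathcal V(\mathcal{CC})$ is a homotopy equivalence. In particular, the Mapper complex $\mathcal N(\mathcal{CC})$ is homotopy equivalent to $M$.*

*Proof.* We apply Proposition 2 with $\rho=r$, $\beta=\delta/(4(d+1))$ and $\nu_\sigma=\mu_\sigma$. Home cubes give (i), and (ii) holds by the choice of $r$.

For (iii), take a cube containing $f(\sigma_m)$, and note that it contains $z$. We modify it one coordinate at a time. Let $(a,b)$ be its $i$-th interval. If $a+\beta\le z_i\le b-\beta$, we keep this interval. If $z_i<a+\beta$, then Lemma 3 gives
$$0<f_i(x)-a\le(d+1)(\beta+2\eta(r))<\delta/2\qquad\text{for all }x\in\sigma_0 .$$
Thus $|f_i(x)-z_i|<\delta/2$. The interval $I_{\iota(z_i)}$ then contains both $f_i(\sigma_0)$ and $(z_i-\beta,z_i+\beta)$, and we use it in place of $(a,b)$. The case $z_i>b-\beta$ is symmetric.

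The resulting cube contains $f(\sigma_0)\cup B(z,\beta)$. It meets $Y$, so it belongs to $\mathcal{CC}$. The last assertion follows from Proposition 1. □

**Corollary 1.** *Let $f$ be $(S,A)$-regular and $h=3Aw$. If $\eta(6SAw)\le\delta/(64S(d+1))$, then $\mathcal N(\mathcal{CC})\simeq M$.*

*Proof.* The hypothesis gives $\varepsilon\le w/2$, so by Lemma 2 we can take $r=6SAw$. □

The curvature term is quadratic in $w$, whereas $\delta=pw$. So for any immersion and any overlap $p$, the corollary applies at all sufficiently fine resolutions, provided that $\varepsilon\le\delta/(128S(d+1))$. Theorem 1 also has a consequence that does not mention Mapper.

**Corollary 2.** *Let $D=k$ and $X\subseteq[0,1]^k$. Consider the closed axis-parallel voxels of side $s$ centered at the points of $s\mathbb Z^k$, and suppose that $X$ avoids their boundaries. If $\varepsilon+4ks^2/\tau\le s/(32(d+1))$, then the union of the voxels that meet $X$ is homotopy equivalent to $M$.*

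*Proof.* Apply Theorem 1 with $f=\mathrm{id}$, $p=1/2$ and $r=h=2s\sqrt k$. A subset of $X$ lies in one cube exactly when the voxels of its points have a common point. Hence $\mathcal V(\mathcal{CC})$ is the nerve of these voxels, indexed by $X$, and the nerve theorem for compact convex sets applies. □

The answer to the second question is our main result.

**Theorem 2.** *There are constants $c_0,C_0>0$, depending only on $d$, $p$ and $S$, with the following property. Let $f$ be $(S,A)$-regular, let $h\le3Aw$, and suppose that*
$$\varepsilon+(\kappa+1/\tau)(Aw)^2\le c_0\,h/A .$$
*Then Algorithm 1 returns a subcover $\mathcal F\subseteq\mathcal{CC}$ such that:*

1. *$\mathcal N(\mathcal F)$ is a deformation retract of $\mathcal N(\mathcal{CC})$, and both are homotopy equivalent to $M$;*
2. *$|\mathcal F|\le C_0\cdot\mathrm{opt}$, and every cube of $\mathcal F$ meets at most $C_0$ others.*

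*The algorithm computes one net of $Y$, of cardinality at most $\mathrm{opt}$, and makes one range query for each net point. Its remaining steps take $O((k+D)|X|)$ arithmetic operations, with a constant depending only on $d$, $p$ and $S$.*

With linear scans, the net and the queries cost $O(k|X|\,\mathrm{opt})$ operations. When $h=3Aw$, each cube has at most $S$ clusters, so the entire complex $\mathcal N(\mathcal F)$ has $O(\mathrm{opt})$ simplices.

The proof occupies the next two subsections. Locally, the $k$ coordinates fall into a bounded number of classes of nearly equal functions, and we shift all the coordinates of a class together. The classes vary from place to place, so each local family of cubes is confined to a box. We choose the boxes so that no shift needs to leave its box.

### 3.1 Estimating the Number of Coordinates

We fix the constants
$$q=S(d+1),\qquad K=33^q,\qquad L=\max\big\{(S+1)^K,\lceil1/(1-p)\rceil\big\},$$
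and the lengths
$$R=Ls,\qquad \rho=150SAR,\qquad \gamma=\frac{\min\{s,\delta\}}{4d+5},\qquad \beta=\frac{\gamma}{6L}.$$
Note that $w\le R\le Lw$, and that $\gamma/s$ depends only on $d$ and $p$. Set
$$c_0=\frac{\gamma/s}{7200\,SL^2\,(150SL)^2}.$$
Since $\eta(\rho)\le(150SL)^2\eta(Aw)$, the hypotheses of Theorem 2, which we assume from now on, give
$$\eta:=\eta(\rho)\le\frac{\beta h}{8\rho}\le\frac\beta8\le\frac\gamma{48}. \tag{3}$$

For $v\in Y$, let $X_v=\{x\in X:\|f(x)-v\|\le6R\}$. By Lemma 2, this is a union of $S$ sets of diameter at most $36AR$. Pick a point of $X_v$, remove all the points within $36AR$ of it, and repeat. This partitions $X_v$ into at most $S$ sets of diameter at most $72AR$, which we call its *pieces*.

Define the *local coordinates* at $v$ by
$$g_i(x)=f_i(x)-\iota(v_i)s,\qquad x\in X_v .$$

**Lemma 4.** *Let $v\in Y$. A subset of $f(X_v)$ with mutual distances at least $R$ has at most $K$ points. A family of local coordinates at $v$ with mutual sup-distances at least $\gamma/2$ has at most $(1+64R/\gamma)^q$ members.*

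*Proof.* Consider the matrix $(g_i(x))$, with rows indexed by $i$ and columns by $x\in X_v$. Its entries are at most $7R$ in absolute value. Applying Lemma 1(a) to each piece, we can change every entry by at most $\eta$ and obtain a matrix of rank at most $S(d+1)=q$.

The rows and columns of the new matrix have sup-norm at most $8R$. By (3), columns that were $R$ apart remain $R/2$ apart, and rows that were $\gamma/2$ apart remain $\gamma/4$ apart. In a normed space of dimension at most $q$, comparison of volumes shows that a ball of radius $b$ contains at most $(1+2b/a)^q$ points at mutual distance at least $a$. We apply this to the column space and to the row space. □

**Corollary 3.** *For $v\in Y$, put $J_i=\{j\in\mathbb Z:|j|\le2L,\ 0\le\iota(v_i)+j\le n-1\}$. The indices $1,\dots,k$ can be partitioned into at most*
$$G=(2L+1)^2(1+64R/\gamma)^q$$
*classes, so that any $i,i'$ in one class satisfy $J_i=J_{i'}$ and $|g_i-g_{i'}|<\gamma$ on $X_v$.*

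*Proof.* Each $J_i$ is an integer interval containing $0$, so there are at most $(2L+1)^2$ possibilities for it. Among the indices with a given $J_i$, take a $\gamma/2$-net of the functions $g_i$, and assign each index to a nearest member of the net. Lemma 4 bounds the cardinality of this net. □

The number $G$ depends only on $d$, $p$ and $S$.

### 3.2 Construction via Growing Boxes

Let $Z$ be an $R$-net of $Y$. For $v\in Z$ and an integer $l\ge0$, define the open box
$$\Omega_v(l)=\prod_{i=1}^k\ \bigcup_{|j|\le l}I_{\iota(v_i)+j}.$$
For $L\le l\le2L$ we have
$$B(v,R)\subseteq\Omega_v(l)\subseteq B(v,3R). \tag{4}$$

**Definition 4.** *Suppose that each $v\in Z$ has an integer radius $l_v\in[L,2L]$. The type of $x\in X$ is the set of pairs $(v,E)$ such that $f(x)\in\Omega_v(l_v)$ and $E$ is the piece of $X_v$ containing $x$.*

*A cube $\prod_iI_{\iota(v_i)+j_i}$ is adapted to $v$ if its offsets $j_i$ satisfy $j_i\in J_i$ and $|j_i|\le l_v$, and are constant on each class at $v$. We write $\mathcal F_v$ for the set of cubes adapted to $v$ that meet $Y$.*

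**Algorithm 1** Cubical cover via growing boxes

```
Require: The dataset X, its lens values, and n, p, d, S, A.
Ensure: A subcover F of the standard cubical cover.
  Z ← an R-net of Y
  for v in Z do
      compute X_v, its pieces and its classes        ▷ Corollary 3
      l_v ← L
  end for
  while some x in X has a type T not yet recorded do
      record T, with x as its witness
      l_v ← l_v + 1 for every v occurring in T
  end while
  return the union of the families F_v               ▷ Definition 4
```

**Lemma 5.** *The loop terminates, and the radii never exceed $2L$. With the final radii, for every $x\in X$ there is a point $o(x)\in X$ such that $|o(x)-x|\le72AR$ and, for all $v\in Z$,*
$$f(x)\in\Omega_v(l_v)\ \Longrightarrow\ f(o(x))\in\Omega_v(l_v-1).$$

*Proof.* As long as all radii are at most $2L$, (4) shows that a type in which $v$ occurs involves only net points within $6R$ of $v$. By Lemma 4 there are at most $K$ of these. Each is either absent from the type or present with one of at most $S$ pieces. So $v$ occurs in at most $(S+1)^K\le L$ possible types.

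Each type is recorded at most once. Hence no radius can be the first to exceed $2L$. Types are nonempty by (4), so every iteration increases a radius and the loop terminates.

At termination the type $T$ of $x$ has been recorded. Let $o(x)$ be its witness. It shares a piece with $x$, which gives the bound on the distance. For every $v$ occurring in $T$, the point $f(o(x))$ was in the box of $v$ when $T$ was recorded, and $l_v$ was increased immediately afterwards. □

*Proof of Theorem 2.* We check the conditions of Proposition 2 for $\mathcal F=\bigcup_v\mathcal F_v$, with $\rho$ and $\beta$ as in Section 3.1. Its numerical hypothesis is (3).

*Condition (i).* Given $x\in X$, choose $v\in Z$ with $\|f(x)-v\|<R$. In each class at $v$ pick one index $i$, and give the class the offset $j=\iota(f_i(x))-\iota(v_i)$. Then $|j|\le L$, $j\in J_i$ and $g_i(x)\in[js,(j+1)s]$. For every $i'$ in the class, $g_{i'}(x)$ lies in $I_j$, at distance at least $\delta/2-\gamma\ge\beta$ from its endpoints. The resulting cube is adapted to $v$ and contains $B(f(x),\beta)$. In particular, $\mathcal F$ is a subcover.

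*Condition (ii).* By Lemma 2, the simplices of $\mathcal V(\mathcal F)$ have diameter at most $6SAw$. For each simplex $\sigma$ choose $x_\sigma\in\sigma$, and put
$$\nu_\sigma=(1-\lambda)\mu_\sigma+\lambda\mathbf 1_{o(x_\sigma)},\qquad\lambda=\frac{\gamma}{6R},$$
with $\mu_\sigma$ from Lemma 3. The set in (ii) has diameter at most $6SAw+144AR\le\rho$.

*Condition (iii).* Let $\sigma_0\subseteq\dots\subseteq\sigma_m$ be a chain of simplices. Choose $v$ and $Q\in\mathcal F_v$ with $f(\sigma_m)\subseteq Q\subseteq\Omega_v(l_v)$. By Lemma 5, all the points $f(o(x_{\sigma_j}))$ lie in $\Omega_v(l_v-1)$. A convex combination of the $z(\nu_{\sigma_j})$ therefore has the form
$$z=(1-\lambda)z'+\lambda z'',$$
where $z'\in Q$ is a convex combination of the $z(\mu_{\sigma_j})$, and $z''\in\Omega_v(l_v-1)$. We have $B(z'',s)\subseteq\Omega_v(l_v)$ and $\lambda s=\beta$. By convexity and (4),
$$B(z,\beta)\subseteq\Omega_v(l_v),\qquad\|z-z'\|\le6R\lambda=\gamma. \tag{5}$$

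Pass to local coordinates, writing $\zeta_i=z_i-\iota(v_i)s$ and $\zeta'_i=z'_i-\iota(v_i)s$. The point $z$ is a convex combination of points of $f(X_v)$, so $|\zeta_i-\zeta_{i'}|<\gamma$ whenever $i$ and $i'$ are in one class.

We modify $Q$ one class at a time. Let $j$ be the offset of a class, and write $I_j=(a,b)$. If $a+\beta\le\zeta_i\le b-\beta$ for all $i$ in the class, we keep $j$.

Suppose instead that $\zeta_i<a+\beta$ for some $i$ in the class. Since $\zeta'_i>a$, (5) gives $|\zeta_i-a|<\gamma$ and $\zeta'_i<a+2\gamma$. Lemma 3, applied to $z'$, gives $g_i(x)\le a+4(d+1)\gamma$ for $x\in\sigma_0$. Hence, for every $i'$ in the class and every $x\in\sigma_0$,
$$a<g_{i'}(x)<a+(4d+5)\gamma\le a+\delta,\qquad|\zeta_{i'}-a|<2\gamma .$$
It follows that $I_{j-1}=(a-s,a+\delta)$ contains both $g_{i'}(\sigma_0)$ and $(\zeta_{i'}-\beta,\zeta_{i'}+\beta)$.

The offset $j-1$ is allowed. Indeed, if $j=-l_v$, then $\zeta_i<a+\beta$ contradicts the inclusion in (5). If $\iota(v_i)+j=0$, then $z_i<-\delta/2+\beta<0$, which contradicts $z\in[0,1]^k$. So $|j-1|\le l_v$ and $j-1\in J_i$, and the set $J_i$ is common to the class. We replace $j$ by $j-1$. In the remaining case some $\zeta_i$ exceeds $b-\beta$, and the symmetric argument replaces $j$ by $j+1$.

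The resulting cube is adapted to $v$ and contains $f(\sigma_0)\cup B(z,\beta)$. It belongs to $\mathcal F_v$, which proves (iii).

*Topology.* By Proposition 2, $\Psi\colon M\to\mathcal V(\mathcal F)$ is a homotopy equivalence. Since $\beta\le\delta/(4(d+1))$, inequality (3) also gives the hypothesis of Theorem 1 with $r=\rho$. So the same map $\Psi$ is a homotopy equivalence into $\mathcal V(\mathcal{CC})$. The inclusion $\mathcal V(\mathcal F)\subseteq\mathcal V(\mathcal{CC})$ is therefore a homotopy equivalence, and by Proposition 1 so is $\mathcal N(\mathcal F)\subseteq\mathcal N(\mathcal{CC})$. A subcomplex whose inclusion is a homotopy equivalence is a deformation retract.

*Cardinality.* Since $R\ge w$, a cube contains at most one point of $Z$, so $|Z|\le\mathrm{opt}$. Each $\mathcal F_v$ has at most $(4L+1)^G$ cubes. By (4) and Lemma 4, a cube of $\mathcal F_v$ meets cubes from at most $K$ of the families $\mathcal F_{v'}$. We can take $C_0=K(4L+1)^G$.

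*Running time.* One range query gives each $X_v$. Lemma 4 at the point $f(x)$ shows that each $x$ belongs to at most $K$ of these sets, so $\sum_{v\in Z}|X_v|\le K|X|$. For each $v$, the pieces, the classes and $\mathcal F_v$ take $O((k+D)|X_v|)$ operations. Each of the at most $L$ increments of $l_v$ changes only the types of points of $X_v$. Updating these types, and comparing each with the at most $L$ recorded types in which one of its net points occurs, takes $O(k|X_v|)$ operations. Summing over $v$ completes the proof. □

**Remark 2.** Our $1/c_0$ is doubly exponential in $S(d+1)$, and $C_0$ is triply exponential. The constant $A$ can grow with $k$: for the identity lens we can take $S=1$ and $A=\sqrt k$. With $h=3Aw$, this affects the resolution that is required, but neither $C_0$ nor the admissible ratio $\varepsilon/w$. Lenses that collapse a curve of $M$ to a point are not regular, and Theorem 2 says nothing about them.

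### 3.3 Examples and Lower Bounds

In the following examples the lens is the identity and $h=w\sqrt k$, so the data in each cube form a single cluster. For a convex $M$, Theorem 1 then applies whenever $\varepsilon<\delta/(32(d+1))$. This is optimal up to an absolute constant.

**Proposition 3.** *Let $d\ge2$ and $k=d+1$, let $n$ be even, and let $\delta\le1/4$. There are a $d$-dimensional convex polytope $M$ and a sample $X\subseteq M$ with $\varepsilon=\delta/d$ such that $H_d(\mathcal N(\mathcal{CC}))\ne0$.*

*Proof.* Use the coordinates $t_i=y_i-(1-\delta)/2$, in which the two middle intervals are $(\delta-w,\delta)$ and $(0,w)$. For a small $\theta>0$, let $M$ be the section of the unit cube by the hyperplane $\sum_it_i=\delta+k\theta$. It contains the open simplex $\Delta$ on which all $t_i>0$, whose inradius is $(\delta+k\theta)/\sqrt{d(d+1)}<\delta/d$.

Let $x_i$ have $i$-th coordinate $\delta+\theta$ and all others $\theta$. Let $x'_i$ have $i$-th coordinate $0$ and all others $(\delta+k\theta)/d<\delta$. Let $X$ consist of these $2k$ points, the vertices of $M$, and a sufficiently dense finite subset of $M\setminus\Delta$.

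Choose one point from each pair $\{x_i,x'_i\}$. The chosen points lie in a common cube: its $i$-th interval is $(0,w)$ if $x_i$ is chosen, and $(\delta-w,\delta)$ otherwise. So $\mathcal V(\mathcal{CC})$ contains the boundary of a cross-polytope. This is a $d$-cycle with nonzero coefficient on $\sigma=\{x_1,\dots,x_k\}$.

A cube containing $\sigma$ lies in the region where all $t_i>0$, so it contains no other point of $X$. Thus $\sigma$ is a maximal simplex, and the cycle is not a boundary. □

Next, proximity-net cannot replace Algorithm 1. It already fails on a noiseless version of the *Line* dataset of Anonymous (n.d.), however dense the sample is.

**Proposition 4.** *Let $p=1/2$, let $n\ge6$, and let $N$ be odd. Let $X$ consist of the points $(t,\dots,t)$ with $t\in[0,1]\cap\frac1{nN}\mathbb Z$. If proximity-net picks uncovered points uniformly at random, then the expected number of components of its Mapper graph is at least $1+2(n-5)/25$.*

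*Proof.* We may scan $X$ in a uniformly random order, skipping covered points. Identify each point with its parameter $t$, and each home cube with its interval. Call the set of points with home index $j$ the $j$-th cell. It meets only $I_{j-1}$, $I_j$ and $I_{j+1}$.

For $2\le j\le n-4$, the five cells $j-2,\dots,j+2$ have $N$ points each. With probability at least $2/25$, the first two of their points to be scanned lie one in cell $j-1$ and one in cell $j+1$. Both points are then uncovered, so $I_{j-1}$ and $I_{j+1}$ are selected. These intervals cover cell $j$, because $(j+1/2)s$ is not a sample point. Hence $I_j$ is never selected, no selected interval contains $(j+1/2)s$, and the graph is cut there. Summing over $j$ gives the bound. □

Finally, bounded doubling dimension gives small subcovers, but it does not give small subcovers with the same topology.

**Proposition 5.** *Let $k\ge2$, $n=2$ and $p\le1/2$. There is a set $X\subseteq[0,1]^k$ of $2k+2$ points, of doubling dimension at most $3$ in the $L_\infty$-distance, such that $|\mathcal{CC}|=2^k$ and no proper subcover has a Mapper complex homotopy equivalent to $\mathcal N(\mathcal{CC})$.*

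*Proof.* Let $\theta_i=4^{-i}\delta$. Let $x_i^\pm$ have $i$-th coordinate $(1\pm\delta)/2$ and all other coordinates $(1\pm\delta)/2\mp\theta_i$. Let $X$ consist of these points and the corners $(0,\dots,0)$ and $(1,\dots,1)$.

For $i<j$ and equal signs, $\|x_i^\pm-x_j^\pm\|=\theta_i$. Hence every subset of $X$ splits into at most six parts, each of at most a quarter of its diameter. This bounds the doubling dimension by $\log_26$.

The cube $\prod_iI_{j_i}$ contains $x_i^+$ exactly when $j_i=1$, and $x_i^-$ exactly when $j_i=0$. Each corner lies in a single cube and can be collapsed away. What remains of $\mathcal V(\mathcal{CC})$ is the boundary of the $k$-dimensional cross-polytope, with one facet for each cube. A proper subcover gives a proper subcomplex of this sphere, whose homology in degree $k-1$ vanishes. □

## References

H. Adams and J. Mirth. Metric thickenings of Euclidean submanifolds. *Topology and its Applications*, 254:69–84, 2019.

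Anonymous. A scalable approach for Mapper via efficient spatial search. Manuscript under double-blind review, n.d.

D. Attali and A. Lieutier. Reconstructing shapes with guarantees by unions of convex sets. In *Symposium on Computational Geometry*, 2010.

D. Attali, A. Lieutier, and D. Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Computational Geometry*, 46(4):448–465, 2013.

T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

M. Carrière and B. Michel. Statistical analysis of Mapper for stochastic and multivariate filters. *Journal of Applied and Computational Topology*, 6, 2022. arXiv:1912.10742.

M. Carrière and S. Oudot. Structure and stability of the one-dimensional Mapper. *Foundations of Computational Mathematics*, 18:1333–1396, 2018.

M. Carrière, B. Michel, and S. Oudot. Statistical analysis and parameter selection for Mapper. *Journal of Machine Learning Research*, 19(12):1–39, 2018.

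S. Chowdhury and F. Mémoli. A functorial Dowker theorem and persistent homology of asymmetric networks. *Journal of Applied and Computational Topology*, 2, 2018. arXiv:1608.05432.

G. David and S. Semmes. Regular mappings between dimensions. *Publicacions Matemàtiques*, 44:369–417, 2000.

T. K. Dey, F. Mémoli, and Y. Wang. Multiscale Mapper: topological summarization via codomain covers. In *ACM-SIAM Symposium on Discrete Algorithms*, 2016. arXiv:1504.03763.

T. K. Dey, F. Mémoli, and Y. Wang. Topological analysis of nerves, Reeb spaces, Mappers, and multiscale Mappers. In *Symposium on Computational Geometry*, 2017. arXiv:1703.07387.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

J. Latschev. Vietoris–Rips complexes of metric spaces near a closed Riemannian manifold. *Archiv der Mathematik*, 77:522–528, 2001.

S. Majhi. Demystifying Latschev's theorem: manifold reconstruction from noisy data, 2023. arXiv:2305.17288.

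E. Munch and B. Wang. Convergence between categorical representations of Reeb space and Mapper. In *Symposium on Computational Geometry*, 2016. arXiv:1512.04108.

P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39:419–441, 2008.

G. Singh, F. Mémoli, and G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. In *Eurographics Symposium on Point-Based Graphics*, 2007.

M. Vejdemo-Johansson. $k$-means considered harmful: on arbitrary topological changes in Mapper complexes, 2025. arXiv:2507.06212.

H. Whitney. Differentiable manifolds. *Annals of Mathematics*, 37:645–680, 1936.
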